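# A SHARP ERROR THRESHOLD FOR PROJECTED VARIABLE METRIC METHODS ON EXTENDED CONIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Lukšan's variable metric methods for extended conic functions use the two partial derivatives σ and τ of the model function. We determine how accurately these must be known for his projected iteration to converge to the minimizer on its hyperplane, assuming perfect line searches and an exact normal vector. Errors in τ are harmless. If σ is known up to the factor (1+√5)/2 in either direction, every positive definite method of the Broyden class converges linearly, in every dimension and from every start. For any larger factor, suitable errors cause convergence to a wrong point unless the first step hits the solution. Below the threshold we also find the order of the worst-case number of steps in four or more variables.

## 1. INTRODUCTION

Let $Q$ be a quadratic function on $R^n$ with positive definite Hessian matrix $G$, and let $l$ be a linear function with gradient $c\ne0$. An extended conic function and its gradient have the form

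$$F(x)=\varphi(Q(x),l(x)),\qquad g(x)=\sigma(x)\nabla Q(x)+\tau(x)c. \tag{1.1}$$

Here $\varphi$ is continuously differentiable, $\sigma=\partial\varphi/\partial Q>0$ and $\tau=\partial\varphi/\partial l$.

Lukšan [11] adapted the Broyden class [2] to these functions. In the regular case, his basic method minimizes $F$ on a hyperplane $l=\mathrm{const}$ in $n-1$ projected steps and finishes with one unprojected step. His standing hypothesis is that $\sigma$ and $\tau$ can be computed. We ask how far this hypothesis can be weakened when the projected steps are continued for as long as necessary. The gradients, the vector $c$ and the line searches are exact throughout.

Suppose that the ratio of $\sigma$ to the value used in its place stays in $[1,K]$, and that the values used for $\tau$ are arbitrary. The answer depends on the position of $K$ relative to

$$K_*=\frac{3+\sqrt5}{2}=2.618\ldots \tag{1.2}$$

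Let $\Psi\ge1$ bound the trace–determinant potential (2.7) of the initial matrix. Let $N$ be the worst-case number of steps needed to reduce the error in $Q$ on the hyperplane by a factor $\varepsilon\le1/2$. For $K=1$ we have $N\le n-1$ by [11]. For $n\ge4$ we prove the following, with constants independent of $n$.

- If $1<K<K_*$, then $N$ has the order $\Psi+\ln(1/\varepsilon)$, with constants depending on $K$.
- If $K=K_*$, then $N$ is finite but grows exponentially with $\Psi$.
- If $K>K_*$, the iteration can converge to a wrong point. So can every descent method on the hyperplane whose directions are orthogonal to the latest inexact gradient difference.

Thus the Broyden class has the largest tolerance possible among methods with this orthogonality property. The convergence theorem concerns the continued projected iteration. For the cyclic Algorithm 2.1 of [11], which skips every $n$-th update, we prove only failure, and we show that it can occur even below $K_*$.

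The correction of an update for a nonlinear scaling goes back to Spedicato [17]. Other finite algorithms for extended quadratic and extended conic functions are given in [1] and [12]. Our lower bounds do not concern methods that spend additional evaluations to recover $\sigma$.

Convergence with perfect line searches was proved for uniformly convex functions by Powell [14], and explicit global rates were found by Jin, Jiang and Mokhtari [8]. Such proofs need a bound on $\|y\|^2/y^Td$, where $d$ is the step and $y$ the gradient difference. In our problem no such bound is available in advance for any $K>1$. Xie, Byrd and Nocedal [18] treat bounded additive errors with a modified BFGS method and obtain convergence to a neighbourhood of the solution.

Failure on specially constructed nonconvex functions was shown in [15], [13], [4] and [5]. Some of these examples also rest on the orthogonality property alone. Two-dimensional recurrences for gradients that point away from a centre were used by Lewis and Overton [9] for the Euclidean norm, and by Liu, Wang, Wen, Zhang and Yuan [10] for a DFP counterexample. Guo and Lewis [7] proved convergence for the norm in every dimension by using convexity. To our knowledge, neither the threshold (1.2) nor convergence under persistent errors in $\sigma$ has been established before.

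Section 2 reduces the iteration to an exact recurrence in any dimension. Section 3 gives the lower bounds. Section 4 proves convergence for $K\le K_*$, which is the main part of the work. Section 5 applies the results to the unmodified BFGS and DFP methods.

## 2. VARIABLE METRIC METHODS WITH INEXACT DERIVATIVES

We write $g_i=g(x_i)$ and consider steps with perfect line searches,

$$x_{i+1}=x_i+\alpha_is_i,\qquad s_i^Tg_{i+1}=0. \tag{2.1}$$

Let $\hat\sigma_i>0$ and $\hat\tau_i$ be the values used in place of $\sigma(x_i)$ and $\tau(x_i)$. Put

$$\hat g_i=(g_i-\hat\tau_ic)/\hat\sigma_i,\qquad d_i=x_{i+1}-x_i,\qquad y_i=\hat g_{i+1}-\hat g_i. \tag{2.2}$$

The *projected method* starts from a symmetric positive definite matrix $H_1$ and uses

$$s_i=-\bar H_i\hat g_i,\qquad \bar H_i=H_i-\frac{H_icc^TH_i}{c^TH_ic}, \tag{2.3}$$

$$H_{i+1}=H_i+U_iS_iU_i^T,\qquad H_{i+1}y_i=d_i. \tag{2.4}$$

Here $U_i=[d_i,\,H_iy_i]$, and $S_i$ is any symmetric $2\times2$ matrix for which (2.4) holds and $H_{i+1}$ is positive definite. This covers the DFP and BFGS updates. With exact derivatives, it is the iteration used in the first $n-1$ steps of [11, Theorem 2.1].

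All points lie on the hyperplane $l(x)=l(x_1)$. Since $\sigma>0$, the functions $F$ and $Q$ have the same minimizer $x^*$ on it. We assume $x_1\ne x^*$ and stop if $x^*$ is reached. Formulae are asserted for those indices for which their terms are defined.

Define

$$\omega_i=\frac{\sigma(x_i)}{\hat\sigma_i},\qquad \delta_i=\frac{\omega_{i+1}}{\omega_i}-1.$$

Our error assumption and the associated constant are

$$1\le\omega_i\le K,\qquad \gamma=\frac{(K-1)^2}{K}. \tag{2.5}$$

The number $\gamma$ increases with $K$ and equals 1 at $K_*$. Multiplying all $\hat\sigma_i$ and all $H_i$ by one positive number does not change the points. Hence (2.5) also covers errors by the factor $\sqrt K$ in either direction. Note that $\sqrt{K_*}=K_*-1=(1+\sqrt5)/2$.

Let $m=n-1$, and choose an $n\times m$ matrix $Z$ with $Z^Tc=0$ and $Z^TGZ=I$. Write

$$x_i=x^*+Zz_i,\qquad r_i=\|z_i\|,\qquad e_i=z_i/r_i,\qquad B_i=Z^TH_i^{-1}Z.$$

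Then

$$Q(x_i)-Q(x^*)=r_i^2/2,\qquad Z^T\hat g_i=\omega_iz_i,\qquad \bar H_i=ZB_i^{-1}Z^T. \tag{2.6}$$

The last identity follows from $c^T\bar H_i=0$ and $Z^TH_i^{-1}\bar H_i=Z^T$.

For positive definite operators $A,M$ on a space of dimension $k$, put

$$D(A,M)=\operatorname{tr}(M^{-1}A)-\ln\det(M^{-1}A)-k\ge0.$$

We measure the initial matrix by

$$\Psi_1=D(I,B_1)=\sum(\lambda-1-\ln\lambda), \tag{2.7}$$

where $\lambda$ runs over the nonzero eigenvalues of $\bar H_1G$. If these lie in $[1/\kappa,1]$, then $\Psi_1\le m\ln\kappa$. This is the potential of Byrd and Nocedal [3], applied to the inverse matrix as by Rodomanov and Nesterov [16].

Any descent direction $s_i$ orthogonal to $c$ is a positive multiple of $Z(v_i-e_i)$ for a unique $v_i\perp e_i$. Put $\nu_i=\|v_i\|$ and $\mu_i=1+\nu_i^2$. If $\nu_i=0$, then $x_{i+1}=x^*$. Otherwise put

$$t_i=v_i/\nu_i,\qquad \bar t_i=(\nu_it_i-e_i)/\sqrt{\mu_i}.$$

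The first lemma does not depend on the update.

**Lemma 2.1.** Let the directions in (2.1) be descent directions orthogonal to $c$, and let $\nu_i>0$. Then

$$r_{i+1}=\frac{r_i\nu_i}{\sqrt{\mu_i}},\qquad e_{i+1}=\frac{\nu_ie_i+t_i}{\sqrt{\mu_i}},\qquad z_{i+1}-z_i=\frac{r_i}{\sqrt{\mu_i}}\,\bar t_i, \tag{2.8}$$

$$Z^Ty_i=\frac{\omega_ir_i}{\sqrt{\mu_i}}\,(\bar t_i+\delta_i\nu_ie_{i+1}). \tag{2.9}$$

If moreover

$$y_i^Ts_{i+1}=0, \tag{2.10}$$

then $\bar t_i^Tv_{i+1}=\delta_i\nu_i$, and hence $\nu_{i+1}\ge|\delta_i|\nu_i$.

*Proof.* By (2.1) and (2.6), $z_{i+1}$ is the point nearest to the origin on the line through $z_i$ with direction $\bar t_i$. This gives (2.8). Formula (2.9) follows from $Z^Ty_i=\omega_i(z_{i+1}-z_i)+\omega_i\delta_iz_{i+1}$. The scalar product of (2.9) with $v_{i+1}-e_{i+1}$ gives the last assertion. □

In particular $y_i^Td_i=\omega_ir_i^2/\mu_i>0$. The DFP and BFGS updates therefore remain positive definite whatever the errors are.

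For a positive definite operator $M$ and a unit vector $t$, let $p(M,t)$ be the $M$-orthogonal projection of $t$ onto $t^\perp$. It is the vector $a\perp t$ such that $u^TM(t-a)=0$ for all $u\perp t$. In the projected method $B_i(e_i-v_i)$ is parallel to $e_i$, so $v_i=p(B_i,e_i)$.

Let $M_i$ be the operator on $e_i^\perp$ obtained by restricting the quadratic form $B_i$. We identify $e_{i+1}^\perp$ with $e_i^\perp$ by the isometry that sends $\bar t_i$ to $t_i$ and fixes $\{e_i,t_i\}^\perp$. All $M_i$ and $v_i$ then belong to one Euclidean space of dimension $m-1$.

**Lemma 2.2.** Let $P_i=I-t_it_i^T$ and $a_i=p(M_i,t_i)$. The projected method satisfies (2.10), and

$$M_{i+1}=P_iM_iP_i+\omega_it_it_i^T,\qquad v_{i+1}=\delta_i\nu_it_i+\sqrt{\mu_i}\,a_i. \tag{2.11}$$

*Proof.* We work in $R^m$, before the identification. By (2.4), $B_{i+1}(z_{i+1}-z_i)=Z^Ty_i$. Since $z_{i+1}-z_i\perp z_{i+1}$, this and (2.6) imply (2.10). By (2.9) it also gives

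$$B_{i+1}\bar t_i=\omega_i(\bar t_i+\delta_i\nu_ie_{i+1}). \tag{2.12}$$

Let $u\perp e_i,t_i$. Then $u\perp z_i,z_{i+1}$, so $U_i^TH_i^{-1}Zu=0$. From

$$H_{i+1}^{-1}-H_i^{-1}=-H_{i+1}^{-1}U_iS_iU_i^TH_i^{-1}$$

we obtain $B_{i+1}u=B_iu$. Together with (2.12), this proves the formula for $M_{i+1}$.

By Lemma 2.1, $v_{i+1}=\delta_i\nu_i\bar t_i+w$ with $w\perp e_i,t_i$. For $u$ as above we have $u^TB_ie_i=\nu_iu^TB_it_i$. Therefore

$$u^TM_iw=u^TB_{i+1}v_{i+1}=u^TB_{i+1}e_{i+1}=u^TB_ie_{i+1}=\sqrt{\mu_i}\,u^TM_it_i,$$

and $w=\sqrt{\mu_i}\,a_i$. □

Neither $\hat\tau_i$ nor $S_i$ occurs in (2.11). The independence of $S_i$ is an instance of Dixon's theorem [6].

## 3. LOWER BOUNDS

The first bound uses only (2.10). It therefore applies also to directions (2.3) formed from any positive definite matrices with $H_{i+1}y_i$ parallel to $d_i$, including self-scaling and limited memory matrices.

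**Theorem 3.1.** Consider any function (1.1) and any iteration (2.1) whose directions are descent directions, are orthogonal to $c$, and satisfy (2.10). Suppose that $x_2\ne x^*$. Let $K>1$, and let $\omega_i=1$ for odd $i$ and $\omega_i=K$ for even $i$. Then $x^*$ is never reached, and

$$\ln\frac{r_1^2}{r_{k+1}^2}\le\frac1{\nu_1^2}\sum_{j=0}^{k-1}\gamma^{-j}\qquad(k\ge1). \tag{3.1}$$

If $K>K_*$, the points $x_i$ converge to a point different from $x^*$.

*Proof.* We have $\nu_1>0$. The numbers $|\delta_i|$ are alternately $K-1\ge\sqrt\gamma$ and $(K-1)/K$, and two consecutive ones have product $\gamma$. By Lemma 2.1, $\nu_i^2\ge\gamma^{i-1}\nu_1^2>0$. Now (3.1) follows from

$$\ln(r_i^2/r_{i+1}^2)=\ln(1+\nu_i^{-2})\le\nu_i^{-2}.$$

If $\gamma>1$, the right side of (3.1) is bounded, so $r_i$ has a positive limit. The lengths $\|z_{i+1}-z_i\|\le r_1/\nu_i$ are then summable, so the points converge. □

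For the projected method, $M_1$ and $v_1$ can be prescribed freely. Extend $M_1^{-1}$ by zero on $e_1$ and put

$$B_1^{-1}=M_1^{-1}+\frac{(e_1-v_1)(e_1-v_1)^T}{\mu_1},\qquad H_1=ZB_1^{-1}Z^T+cc^T. \tag{3.2}$$

In a basis consisting of an orthonormal basis of $e_1^\perp$ and the vector $e_1-v_1$, the form $B_1$ has the matrix $\operatorname{diag}(M_1,\mu_1)$. Thus (3.2) has the prescribed data, and

$$\Psi_1=D(I,M_1)+\ln\mu_1. \tag{3.3}$$

For $M_1=I$ we obtain $\nu_1^2=e^{\Psi_1}-1$, and the extreme eigenvalues of $B_1^{-1}$ are $1\pm\nu_1/\sqrt{\mu_1}$. If $\kappa$ is their ratio and $K=K_*$, every step in Theorem 3.1 has $r_{i+1}/r_i\ge(\kappa-1)/(\kappa+1)$. At the threshold the method can therefore be as slow as steepest descent in its worst case.

We next show that arbitrarily small errors can destroy superlinear convergence.

**Theorem 3.2.** Let $n\ge4$. There is an absolute constant $h_0>0$ with the following property. If $0<h\le h_0$ and the $\omega_i$ alternate between $1$ and $1+h$, then for every $F$ and $x_1\ne x^*$ there is a matrix $H_1$ with $\Psi_1\le1$ for which the projected method satisfies $r_{i+1}\ge h^2r_i/2$ for all $i$.

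*Proof.* It suffices to construct a solution of (2.11) in a plane, since $M_1$ can be extended by the identity on its orthogonal complement.

For $i\ge2$, the operator $M_i$ has the eigenvector $t_{i-1}$ with eigenvalue $\omega_{i-1}$. We choose $M_1$ of the same form, with $\omega_0=\omega_2$ and some unit vector $t_0$. Let $\lambda_i$ be the other eigenvalue, and let $w_i=(t_i^Tt_{i-1})^2$. Then (2.11) gives

$$\lambda_{i+1}=(1-w_i)\omega_{i-1}+w_i\lambda_i,$$

$$\nu_{i+1}^2=\delta_i^2\nu_i^2+\mu_i\frac{(\omega_{i-1}-\lambda_i)^2w_i(1-w_i)}{\lambda_{i+1}^2},\qquad w_{i+1}=\frac{\delta_i^2\nu_i^2}{\nu_{i+1}^2}.$$

Substitute $\nu_i^2=h^4X_i$, $w_i=h^2Y_i$ and $\lambda_i=\omega_i+W_i(\omega_{i-1}-\omega_i)$. Since $\delta_i^2=h^2/\omega_i^2$, we get

$$X_{i+1}=\frac{h^2X_i}{\omega_i^2}+\frac{(1+h^4X_i)(1-W_i)^2Y_i(1-h^2Y_i)}{\lambda_{i+1}^2},$$

$$Y_{i+1}=\frac{X_i}{\omega_i^2X_{i+1}},\qquad W_{i+1}=h^2Y_i(1-W_i).$$

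These are two maps, one for each parity of $i$. Both are smooth in $(h,X,Y,W)$ near $(0,1,1,0)$, and at $h=0$ both reduce to

$$(X,Y,W)\mapsto\Big((1-W)^2Y,\ \frac{X}{(1-W)^2Y},\ 0\Big).$$

This map fixes $(1,1,0)$. Its Jacobian matrix there has the eigenvalues $0$ and $(-1\pm\sqrt5)/2$, none of which has square 1. By the implicit function theorem, the composition of the two maps has, for small $h$, a fixed point tending to $(1,1,0)$ as $h\to0$.

Realize this fixed point by (3.2). Then $\nu_i$ has period two, and both its values are $h^2(1+o(1))$. Also $\Psi_1\to0$ by (3.3). The assertion follows from (2.8). □

The restarts of the original algorithm do not prevent failure.

**Theorem 3.3.** Let Algorithm 2.1 of [11] be supplied with the exact $c$ and $\tau$, and with values $\hat\sigma_i$ satisfying (2.5). If $n\ge3$ and $K>K_*$, it can converge to a nonstationary point of $F(x)=\|x\|^2/2$. For $n=4$ this can happen whenever $(K-1)^3>K$, for example at $K=2.4$.

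*Proof.* That algorithm differs from (2.1)–(2.4) in every $n$-th step, where it omits both the projection and the update. Take $x_1\perp c$ and $H_1c$ parallel to $c$, with $\nu_1>0$. Then $x^*=0$ and $\tau=0$. By induction, $x_i\perp c$ and $H_ic=H_1c$, so the projection has no effect.

In a step with an update we have $\nu_{i+1}\ge|\delta_i|\nu_i$. In a step without one,

$$\hat g_i^Ts_{i+1}=-\hat g_i^TH_i\hat g_{i+1}=0.$$

Hence $v_{i+1}-e_{i+1}$ is orthogonal to $e_i=(\nu_ie_{i+1}-\bar t_i)/\sqrt{\mu_i}$, which gives $\nu_{i+1}\ge\nu_i$.

For $K>K_*$, let $\omega_i$ switch between $1$ and $K$ in exactly the steps with an update. Every two such steps multiply $\nu_i$ by at least $\gamma>1$. For $n=4$, let it switch in every step, starting from $\omega_1=1$. Every cycle then multiplies $\nu_i$ by at least $(K-1)^3/K$. In both cases $\nu_i$ grows geometrically, and we conclude as in Theorem 3.1. □

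## 4. CONVERGENCE UP TO THE THRESHOLD

Theorem 3.1 uses only the first term of $v_{i+1}$ in (2.11). The second term always increases $\nu_{i+1}$, and it need not tend to zero, as the example of Theorem 3.2 shows. We must prove that it nevertheless does not lower the threshold.

We first separate the effect of the initial matrix from that of the errors. Along the given run, define

$$A_1=I,\qquad A_{i+1}=P_iA_iP_i+\omega_it_it_i^T,\qquad b_i=p(A_i,t_i),\qquad \eta_i=\|a_i-b_i\|. \tag{4.1}$$

Under (2.5), the eigenvalues of every $A_i$ lie in $[1,K]$.

**Lemma 4.1.** If (2.5) holds, with any $K\ge1$, then

$$\|b_i\|^2\le\gamma/4,\qquad \ln\mu_1\le\Psi_1,\qquad \sum_i\ln(1+\eta_i^2)\le K\Psi_1. \tag{4.2}$$

*Proof.* We have $t_i-b_i=A_i^{-1}t_i/(t_i^TA_i^{-1}t_i)$. The Kantorovich inequality, applied to $A_i$ and the vector $A_i^{-1/2}t_i$, gives

$$1+\|b_i\|^2=\frac{t_i^TA_i^{-2}t_i}{(t_i^TA_i^{-1}t_i)^2}\le\frac{(K+1)^2}{4K}=1+\frac\gamma4.$$

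Now let $A,M$ be any positive definite operators, $t$ a unit vector, and $A',M'$ the restrictions of the two forms to $t^\perp$. Put

$$a=p(M,t),\quad b=p(A,t),\quad q_M=(t-a)^TM(t-a),\quad q_A=(t-b)^TA(t-b).$$

Block elimination gives $\det M=q_M\det M'$, $\det A=q_A\det A'$ and

$$M^{-1}=(M')^{-1}+(t-a)(t-a)^T/q_M,$$

where $(M')^{-1}$ is extended by zero on $t$. With $E=(a-b)^TA(a-b)$ we have $(t-a)^TA(t-a)=q_A+E$. Since $x-1\ge\ln x$,

$$D(A,M)-D(A',M')=\frac{q_A+E}{q_M}-1-\ln\frac{q_A}{q_M}\ge\ln\Big(1+\frac E{q_A}\Big). \tag{4.3}$$

Applied to $(I,B_1,e_1)$, this gives $\Psi_1\ge D(A_1,M_1)+\ln\mu_1$.

For $(A_i,M_i,t_i)$ we have $q_A\le t_i^TA_it_i\le K$, $E\ge\eta_i^2$ and $D(A',M')=D(A_{i+1},M_{i+1})$. Summing (4.3) yields $\sum\ln(1+\eta_i^2/K)\le\Psi_1$. Finally, $1+\eta^2\le(1+\eta^2/K)^K$. □

We shall measure $b_i$ in a norm that depends on the current error. Put $j(\omega)=2$ for $\omega\le4/3$ and $j(\omega)=1$ for $\omega>4/3$. This switch makes the following bound strictly smaller than 1, even at $K=K_*$.

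**Lemma 4.2.** Let $\omega,\omega'\in[1,K_*]$ and $\rho=\omega'/\omega$, and put

$$\chi(\omega,\omega')=\max_{1\le\lambda\le K_*}(\lambda-\omega)^2\lambda^{j(\omega')-j(\omega)-2},\qquad f(\rho)=\rho^{2/3}\big((\rho-1)^2+\tfrac14\big).$$

Then $\chi(\omega,\omega')f(\rho)\le0.91$.

*Proof.* We distinguish four cases.

(a) Let $\omega\le4/3<\omega'$. The function $(\lambda-\omega)^2/\lambda^3$ is at most $1/9$ for $1\le\lambda\le\omega$, and at most $(\lambda-1)^2/\lambda^3\le4/27$ for $\lambda\ge\omega$. Since $1<\rho\le K_*$,

$$\chi f\le\tfrac4{27}K_*^{2/3}(K_*+\tfrac14)<0.81.$$

(b) Let $\omega,\omega'\le4/3$. Then $\chi=\max(1-\omega/\lambda)^2\le1$ and $3/4\le\rho\le4/3$. Hence $\chi f\le\frac43(\frac19+\frac14)<\frac12$.

(c) Let $\omega>4/3$ and $\rho\le1$. Then $\chi\le(K_*-1)^2=K_*$. Since

$$\rho\big((\rho-1)^2+\tfrac14\big)-\tfrac14=(\rho-1)(\rho-\tfrac12)^2\le0,$$

we have $f\le\rho^{-1/3}/4$. Hence $\chi f\le K_*^{4/3}/4<0.91$.

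(d) Let $\omega>4/3$ and $\rho>1$. Then $\omega>K_*/2$, $\rho<2$ and

$$\chi=\max\{(1-\omega/K_*)^2,\ (\omega-1)^2\}.$$

For the first entry, $(1-\omega/K_*)^2f\le\frac14\cdot\frac52=\frac58$. For the second, $\omega\rho\le K_*$ gives

$$(\omega-1)(\rho-1)\le(\sqrt{\omega\rho}-1)^2\le1/K_*,\qquad (\omega-1)\rho^{1/3}\le\omega\rho-1\le\sqrt{K_*}.$$

Hence $(\omega-1)^2f\le2^{2/3}K_*^{-2}+K_*/4<0.89$. □

From now on $C$ denotes a positive absolute constant, which may change between occurrences. For $K\le K_*$ define

$$\|u\|_i^2=\omega_i^{2/3}u^TA_{i+1}^{j(\omega_i)}u,\qquad \beta_i=\|b_i\|_i,\qquad \xi_i=\eta_i^2+\eta_i^4,$$

$$V_i=\nu_i^4\big(\omega_i^{-2}+1300\beta_i^2\big).$$

We have $\|u\|\le\|u\|_i\le4\|u\|$ and $\|b_i\|\le1/2$. Consequently $\beta_i\le2$ and $K_*^{-2}\nu_i^4\le V_i\le C\nu_i^4$.

**Lemma 4.3.** If (2.5) holds with $K\le K_*$, then

$$V_{i+1}\le\gamma^2\nu_i^4\omega_i^{-2}+\mu_i^2\big(0.96\cdot1300\,\beta_i^2+C\xi_i\big). \tag{4.4}$$

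*Proof.* Put $\rho=\omega_{i+1}/\omega_i$ and $u=(A_{i+1}-\omega_iI)a_i$. Since $A_{i+1}t_i=\omega_it_i$, formula (2.11) gives

$$(A_{i+1}-\omega_iI)v_{i+1}=\sqrt{\mu_i}\,u.$$

By the definition of $b_{i+1}$ we have $A_{i+2}b_{i+1}=P_{i+1}A_{i+1}t_{i+1}$. As $P_{i+1}v_{i+1}=0$, it follows that

$$\nu_{i+1}A_{i+2}b_{i+1}=\sqrt{\mu_i}\,P_{i+1}u. \tag{4.5}$$

We claim that

$$\nu_{i+1}^2\,b_{i+1}^TA_{i+2}^jb_{i+1}\le\mu_i\,u^TA_{i+1}^{j-2}u\qquad(j=1,2). \tag{4.6}$$

For $j=2$, take norms in (4.5). For $j=1$, let $q=b_{i+1}^TA_{i+2}b_{i+1}=b_{i+1}^TA_{i+1}b_{i+1}$. Then (4.5) and the Cauchy–Schwarz inequality give

$$\nu_{i+1}q=\sqrt{\mu_i}\,b_{i+1}^Tu\le(\mu_i\,q\,u^TA_{i+1}^{-1}u)^{1/2},$$

which proves (4.6).

Take $j=j(\omega_{i+1})$ in (4.6) and expand $a_i$ in eigenvectors of $A_{i+1}$. With $\chi=\chi(\omega_i,\omega_{i+1})$ we obtain

$$\nu_{i+1}^2\beta_{i+1}^2\le\mu_i\chi\rho^{2/3}\|a_i\|_i^2\le\mu_i\chi\rho^{2/3}(\beta_i+4\eta_i)^2. \tag{4.7}$$

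By (2.11) and $\|a_i\|\le\frac12+\eta_i$,

$$\nu_{i+1}^2=\delta_i^2\nu_i^2+\mu_i\|a_i\|^2\le\mu_i\big((\rho-1)^2+\tfrac14\big)(1+2\eta_i)^2. \tag{4.8}$$

Multiply (4.7) by (4.8) and apply Lemma 4.2. Using $\beta_i\le2$ and $(x+y)^2\le1.04x^2+26y^2$, we get

$$\nu_{i+1}^4\beta_{i+1}^2\le0.91\mu_i^2(\beta_i+8\eta_i+8\eta_i^2)^2\le\mu_i^2(0.95\beta_i^2+C\xi_i). \tag{4.9}$$

Next square the equality in (4.8). We have $\delta_i^2\le\gamma\rho\le K_*$, and

$$\|a_i\|^2\le2\beta_i^2+2\eta_i^2,\qquad \|a_i\|^4\le8\|b_i\|^4+8\eta_i^4\le2\beta_i^2+8\eta_i^4.$$

Therefore

$$\frac{\nu_{i+1}^4}{\omega_{i+1}^2}\le\gamma^2\frac{\nu_i^4}{\omega_i^2}+\mu_i^2\big(2K_*\|a_i\|^2+\|a_i\|^4\big)\le\gamma^2\frac{\nu_i^4}{\omega_i^2}+13\mu_i^2(\beta_i^2+\xi_i).$$

Adding 1300 times (4.9) gives (4.4). □

**Theorem 4.1.** Apply the projected method to any function (1.1), with any $x_1$, any positive definite $H_1$ and any values $\hat\tau_i$. Suppose that (2.5) holds with $K\le K_*$, and put $\theta=\max\{\gamma^2,0.96\}$. Then, for all $i$,

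$$r_{i+1}^2\le\big(1-e^{-C(1+\Psi_1)}\big)r_i^2, \tag{4.10}$$

$$r_{i+1}^2\le e^{C(1+\Psi_1)}\,\theta^{i/2}\,r_1^2. \tag{4.11}$$

In particular, the points reach $x^*$ or converge to it at least Q-linearly.

*Proof.* Both bounds are trivial if $\nu_i=0$. For $C\ge1$ we have $1+C\xi_i\le(1+\eta_i^2)^{2C}$. Thus Lemma 4.1 gives

$$\prod_i(1+C\xi_i)\le e^{2CK_*\Psi_1},\qquad V_1\le Ce^{2\Psi_1}. \tag{4.12}$$

(a) If $\nu_i\ge10$, then $0.96\mu_i^2\le\nu_i^4$, and (4.4) gives $V_{i+1}\le(1+C\xi_i)V_i$. If $\nu_i<10$, it gives $V_{i+1}\le C_0(1+\xi_i)$ with an absolute constant $C_0$. In both cases

$$\max\{V_{i+1},C_0\}\le(1+C\xi_i)\max\{V_i,C_0\}.$$

By (4.12), $\mu_i\le e^{C(1+\Psi_1)}$ for all $i$. Since $r_{i+1}^2/r_i^2=1-1/\mu_i$, this proves (4.10).

(b) For every $\nu_i>0$, (4.4) implies

$$V_{i+1}\le\theta(1+C\xi_i)\frac{\mu_i^2}{\nu_i^4}V_i.$$

By (2.8), $\mu_i^2/\nu_i^4=r_i^4/r_{i+1}^4$. Hence

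$$r_{i+1}^4V_{i+1}\le\theta(1+C\xi_i)\,r_i^4V_i.$$

Iterating and using (4.12), we obtain

$$r_{i+1}^4\le r_i^4\nu_i^4\le K_*^2r_i^4V_i\le e^{C(1+\Psi_1)}\theta^ir_1^4,$$

which proves (4.11). □

We can now compare the upper and lower bounds. For a run of the projected method, consider the least $k$ with $r_{k+1}^2\le\varepsilon r_1^2$. Let $N=N(n,K,\Psi,\varepsilon)$ be the supremum of this number over all functions (1.1) and all runs satisfying (2.5) and $\Psi_1\le\Psi$.

**Theorem 4.2.** Let $n\ge4$, $\Psi\ge1$, $0<\varepsilon\le1/2$ and $L=\ln(1/\varepsilon)$.

(a) If $1<K<K_*$, there is $c_K>0$, depending only on $K$, such that

$$c_K(\Psi+L)\le N\le\frac{C(\Psi+L)}{K_*-K}.$$

Moreover, $\liminf_{\Psi\to\infty}N/\Psi\ge1/\ln(1/\gamma)$. Hence the factor $1/(K_*-K)$ has the right order as $K\to K_*$.

(b) If $K=K_*$, then $(e^\Psi-1)L\le N\le e^{C\Psi}L$.

(c) If $K>K_*$, then $N=\infty$ whenever $(e^\Psi-1)L\ge\gamma/(\gamma-1)$.

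*Proof.* The upper bound in (b) follows from (4.10). For $K<K_*$ we have

$$1-\gamma=(K_*-K)\Big(1-\frac1{KK_*}\Big)\ge\frac{K_*-K}2.$$

Thus $\ln(1/\theta)\ge(K_*-K)/50$, and (4.11) gives the upper bound in (a).

Take (3.2) with $M_1=I$ and $\nu_1^2=e^\Psi-1$. With the errors of Theorem 3.1, $k$ steps can suffice only if

$$\sum_{j=0}^{k-1}\gamma^{-j}\ge(e^\Psi-1)L.$$

This proves (c) and the lower bound in (b). For $\gamma<1$ it reads

$$\gamma^{-k}\ge1+(\gamma^{-1}-1)(e^\Psi-1)L,$$

which gives the lower limit in (a). Put $q=\min\{1,(\gamma^{-1}-1)\ln2\}$. By convexity, $1+q(e^\Psi-1)\ge e^{q\Psi}$, so $N\ge q\Psi/\ln(1/\gamma)$.

Finally, Theorem 3.2 with $h=\min\{h_0,K-1,1\}$ gives $N\ge L/(2\ln(2/h^2))$. The last two bounds together complete (a). □

To minimize $F$ on the whole space, one can combine Theorem 4.1 with the device used for the singular case in [11, formula (2.11)].

**Algorithm 4.1.**

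*Step 1:* Choose a number $k$ and two starting points with different values of $l$.

*Step 2:* From each point make $k$ steps of the projected method, stopping earlier if the minimizer on its hyperplane is reached. Call the results $x'$ and $x''$.

*Step 3:* Minimize $F$ globally on the line through $x'$ and $x''$.

Suppose that $F$ has a minimizer $\bar x$. By (1.1), it lies on the line where $\nabla Q$ is a multiple of $c$. It is therefore an affine combination of the two hyperplane minimizers, with weights $1-\zeta$ and $\zeta$ independent of $k$. For $K\le K_*$, Theorem 4.1 shows that $(1-\zeta)x'+\zeta x''$ tends to $\bar x$ R-linearly in $k$. Hence the infimum in Step 3 tends to $F(\bar x)$.

## 5. THE UNMODIFIED VARIABLE METRIC METHODS

The choice $\hat\sigma_i=1$, $\hat\tau_i=0$ ignores the model function, and then $\omega_i=\sigma(x_i)$. This case contains the ordinary Broyden class with perfect line searches, applied to a function $\psi(Q(x))$ of $m$ variables with $\psi'>0$. To see this, add a variable $l$, replace $Q$ by $Q+l^2/2$, and start on $l=0$ with a block diagonal matrix.

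**Theorem 5.1.** If the $\omega_i$ have a positive finite limit, the projected method terminates or converges Q-superlinearly to $x^*$. In particular, the ordinary positive definite Broyden methods with perfect line searches terminate or converge Q-superlinearly on $\psi(Q)$, from every start and in every dimension, whenever $\psi$ is continuously differentiable and $\psi'>0$ on the range of $Q$.

*Proof.* Consider an infinite run and let $h>0$. After discarding finitely many steps and rescaling, we have (2.5) with $K=1+h$. The rescaling does not change $a_i$. Lemma 4.1, applied to the remaining run, gives $\|b_i\|\le h/2$ and $\eta_i\to0$. Since $h$ is arbitrary, $a_i\to0$.

Also $\delta_i\to0$, and (2.11) gives

$$\nu_{i+1}^2\le(\delta_i^2+\|a_i\|^2)(1+\nu_i^2).$$

Hence $\nu_i$ is bounded and then tends to zero. By (2.8), $r_{i+1}/r_i\to0$.

For the ordinary methods, $Q(x_i)$ decreases to a limit in the range of $Q$. Thus $\omega_i=\psi'(Q(x_i))$ has a positive limit. □

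Neither convexity of $\psi(Q)$ nor Lipschitz continuity of its gradient is needed here. Although each of these runs converges, the existence of a uniform bound on the number of steps is again decided by $K_*$.

**Theorem 5.2.** Let $m\ge3$. All assertions of Theorem 4.2 remain true if $N$ is the supremum over the ordinary positive definite Broyden methods with perfect line searches and $\Psi_1\le\Psi$, applied to functions $\psi(Q)$ of $m$ variables with $\psi\in C^\infty$ and $1\le\psi'\le K$.

*Proof.* The upper bounds are a special case of Theorem 4.2. For the lower bounds, take any finite initial part of one of the runs used in its proof. The values $Q(x_i)$ are distinct by (2.8). There is therefore a smooth function $\psi'$ with values in $[1,K]$ such that $\psi'(Q(x_i))=\omega_i$ at these finitely many points. The ordinary method applied to $\psi(Q)$ reproduces this part of the run. Its length is arbitrary, so the lower bounds for the supremum follow. □
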